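# Inducing Unambiguous Constraint-based Grammars Exactly from a Treebank without Semantic Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the strings and logical forms of an unambiguous *lexicalized well-founded grammar (lwfg)* can be learned exactly when its nonterminals, categories, lexicon and semantic heads are all hidden. The data are positive examples only: chunked sentences with word-aligned logical forms, some of them designated as representative. We associate a rank $r$ with each grammar. A polynomial-time algorithm returns an equivalent lwfg from at most $r$ suitably chosen representative sentences and a suitable treebank, whose size is polynomial in $r$, their length and the vocabulary. The rank is polynomial in the grammar size when each nonterminal has one sort of head, whatever the rule length and the number of attributes. Without an ontology, and for a fixed set of feature values, the rank is at most singly exponential in the number of attributes. We show that exponential growth does occur.

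## Introduction

In this paper we remove semantic heads from the data needed to learn a constraint-based grammar. An lwfg (Muresan, Muresan, & Klavans 2004) pairs each phrase with a *semantic molecule*. The body of the molecule is a flat logical form, and its head holds the features and variables available for composition. The original induction theorem assumes a nonredundant grammar and an unambiguous, sufficiently rich sublanguage $E$. The learner receives the lexicon, ordered representative examples with complete molecules, chunked positive examples and, where needed, negative ones. It returns a grammar that covers $E$.

Later work identifies the target grammar from positive examples, provided that it conforms to a representative sublanguage (Muresan & Rambow 2007; Muresan 2011; 2012), and analyzes the learning of the constraints (Muresan 2010). There too the examples carry heads, and their categories name the nonterminals. The annotator must therefore already know which variables each phrase passes upward.

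Our learner sees only whole sentences, each with its chunks and a body aligned with its words. We define the rank $r$ of a grammar and prove the following.

- Every unambiguous sublanguage $E$, even an infinite one, has at most $r$ representative sentences. They determine a set $T_0$ of polynomially many sentences. If these are unambiguous and belong to the treebank, the learned lwfg covers $E$ with the correct logical forms.
- If the grammar is unambiguous and $E$ is its whole language, the learned lwfg generates exactly that language, with the same logical forms.
- The rank is polynomial in the grammar size for *uniform* grammars, which have one sort of head per nonterminal. For any grammar without an ontology it is at most $4N(2c+3)^w$, where the binarized grammar has $N$ nonterminals, $c$ feature values and $w$ attributes per head.

No ordering of examples, nonredundancy assumption or negative example is used.

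These gains have costs. More sentences carry logical forms than the original one per rule, and we prove that this is unavoidable without heads. The output has its own nonterminals and heads, which have no linguistic reading. We also keep the chunking of the 2004 paper, which the later papers do not require.

The learner adapts the method of Angluin (1981), extended to trees by Besombes and Marion (2007), to multiplicity automata. Such automata are known to be learnable with membership and equivalence queries (Beimel *et al.* 2000; Habrard & Oncina 2006; Marušić & Worrell 2015). The closest result on learning relations between tree positions is that of Lemay, Niehren, and Gilleron (2006), who also mark positions. Their bounds refer to a deterministic automaton, which can be exponentially larger than an unambiguous grammar. Our main new steps are the rank bounds for unification and the conversion of a learned linear model into an lwfg of polynomial size.

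We begin with the rank and the representative examples. We then construct a grammar from a linear model, give the induction algorithm and its theorem, and finish with two lower bounds.

## Theoretical Concepts

A *term* is a constant or a variable. An *atom* $X.a=Y$ is a triple of terms, a *body* is a list of atoms, and a *head* is a tuple of terms. We omit the category attribute, since the nonterminal determines it. A grammar has a start symbol $S$ and finitely many entries and rules

$$A(h)\Rightarrow \mathit{word}:b, \qquad\qquad A(h)\Rightarrow B_1(h_1)\cdots B_k(h_k)\quad(k\ge1).$$

Every variable of $h$ occurs on the right-hand side. Shared variables and constants express the composition constraint $\Phi_{comp}$. The grammar is *well-founded* if its nonterminals can be ordered so that each has an entry, or a rule that uses only earlier nonterminals.

A *derivation* is a tree of rules and entries, with variables renamed apart, in which the heads supplied by the nodes unify simultaneously with those required by their parents. It yields the concatenated words, and the root head and concatenated bodies under the most general unifier. Every variable of this head occurs in this body. We assume throughout that each string has finitely many derivations, as is the case when unary rules form no cycle.

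A grammar may have an *ontology*, which we model as a finite set of ground atoms. The body of a derivation must then satisfy $\Phi_{onto}$: some substitution maps all its atoms into the ontology. Subderivations inherit this property.

We encode a phrase with chunks $x_1,\dots,x_k$, $k\ge2$, as $((x_1\circ x_2)\circ\cdots\circ x_{k-1})\bullet x_k$. Accordingly, we split each rule of length $k\ge2$ into binary rules tagged $\circ$ or $\bullet$. The auxiliary nonterminal for $B_1\cdots B_j$ has the variables of $h_1,\dots,h_j$ as its head. This preserves derivations and their yields. From now on rules are unary or tagged binary, $N$ is the number of nonterminals, and the *width* $w$ is the greatest length of a head. Both are at most the size $|G|$ of the original grammar. The symbol $*$ ranges over the two tags.

**Definition 1.** A *leaf* is a word with a list of atoms whose positions show constants or blanks. A *tree* is a leaf, or $x*y$ for trees $x,y$. The tree of a derivation records its tagged binary steps, and attaches to each word its part of the final body, with variables replaced by blanks. The *linking* of the derivation partitions these blanks according to the variables they hold.

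A *sentence* is the tree of a derivation from $S$. It is *unambiguous* if it has only one such derivation, and $G$ is unambiguous if all its sentences are. A *treebank* for $G$ is a finite set of sentences, each with the linking of one of its derivations. The *vocabulary* $\Lambda$ is the set of leaves that occur in sentences.

A tree and a linking determine a string and its logical form, up to renaming. An unambiguous grammar in this sense may still give a string many readings, through different chunkings or word senses.

**Example.** The phrase "smart student" of the 2004 paper has the tree

(smart: \_₁.isa = smart, \_₂.\_₃ = \_₄) • (student: \_₅.isa = student)

and the linking $\{1,4\},\{2,5\},\{3\}$. Nothing in this annotation says which variables a larger phrase may use.

**Definition 2.** The *sort* of a node in a derivation of a sentence consists of the following data, up to renaming:

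1. its nonterminal and the head $h$ yielded by its subderivation;
2. for each variable of $h$, the constant, if any, that it receives in the complete derivation;
3. if there is an ontology, the set of assignments to the variables of $h$ under which the body of the subderivation can be mapped into it.

We write $n$ for the number of sorts. A grammar is *uniform* if each nonterminal has at most one sort.

For instance, a grammar without an ontology is uniform if no body variable is ever bound to a constant and all heads of each nonterminal agree up to renaming. An entry and a sort determine a leaf, so $|\Lambda|\le n|G|$.

A *marked tree* is a tree with a possibly empty set of marked blanks. We write $x^i$ and $x^{ij}$ for $x$ marked at $i$, or at distinct blanks $i,j$. A *context* $C$ is a marked tree with one hole $\square$. All linear algebra is over the two-element field $\mathbb F$.

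**Definition 3.** For an unmarked tree $t$, let $f(t)$ be the parity of the number of derivations from $S$ with tree $t$. Let $f(t^{ij})$ be the parity of the number of those that link $i$ and $j$. On all other marked trees $f$ is zero. The *row* of $x$ is the function $H_x:C\mapsto f(C[x])$. The *rank* $r$ of $G$ is the dimension of the span of all rows.

Thus $r$ is the rank of the tree series $f$ (Bozapalidis & Louscou-Bozapalidou 1983). The second bound below borrows the idea of cancellation modulo two from Cygan *et al.* (2011).

**Lemma 1.** *(a) Every lwfg has $r\le n(w^2+2)$. In particular, $r=O(|G|^3)$ for uniform grammars.*

*(b) If there is no ontology, and $c$ constants occur in the heads of rules and entries, then $r\le 4N(2c+3)^w$.*

*Proof.* It suffices to find vectors $\varphi(x)$ of the stated dimension such that $\varphi(y*z)$ is bilinear in $\varphi(y),\varphi(z)$ and $f(x)$ is linear in $\varphi(x)$. For then $f(C[x])$ is linear in $\varphi(x)$ for every $C$.

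(a) A derivation from any nonterminal *fits* $x$ if $x$, without its marks, is the tree of the derivation after some head variables are replaced by constants. Head variables occur in the body, so $x$ determines this replacement. It supplies item 2 of Definition 2, and so the derivation has a sort. Later steps bind only head variables, so subderivations fit the corresponding subtrees. We count only derivations whose nodes all have one of the $n$ sorts. This loses no derivation of a sentence.

Apply a rule tagged $*$ to derivations that fit $y$ and $z$. The result is a derivation fitting $y*z$ exactly when:

- the heads unify;
- variables that become equal show the same symbol, a blank or a constant, in $y*z$;
- a variable that becomes a constant shows that constant;
- a variable that remains unbound and is absent from the new head shows a blank;
- the ontology, if present, is satisfied.

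These conditions and the new sort depend only on the rule and the two sorts. Unary rules behave in the same way.

We give a fitting derivation one of the following statuses:

- no mark;
- one mark, holding a specified head variable;
- two marks holding the same variable;
- two marks holding a specified pair of distinct head variables.

There are at most $2+w+\binom w2\le w^2+2$ statuses for each sort. A variable outside the head is never unified again, so a derivation without a status has no extension with one. Otherwise the rule and the children's sorts and statuses determine the new status, or its absence.

For each sort and status, let $\varphi(x)$ record the parity of the number of such derivations fitting $x$. A derivation fitting $y*z$ consists of derivations fitting $y$ and $z$, one binary rule, and a chain of unary rules. Hence $\varphi(y*z)$ is bilinear. Finally, $f(x)$ is the sum of the coordinates with nonterminal $S$, no replacement by constants, and the first or third status.

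(b) Let $K$ be the set of the $c$ constants. Take as *colours* the members $\kappa\in K$, a fresh copy $\kappa'$ of each, and three fresh symbols red, green and blue. A *coloured derivation* is a derivation with a colour assigned to each variable of its body. Every variable left by the unifier occurs in the body. So a coloured derivation is the same thing as a tree of rules and entries, with all variables replaced by colours, in which supplied and required heads are identical.

It *matches* $x$ if it has the tagged shape, words and body lengths of $x$, each position showing a constant $\kappa$ holds $\kappa$ or its copy, and each blank holds red, green or blue. Its state consists of its nonterminal, its coloured head, and the sequence of colours at the marks. We keep only four classes of sequences: empty; (red); (green); and the *complete* class, consisting of (red, red) and (red, green). Sequences outside these classes cannot be extended into them.

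Let $\varphi(x)$ count the matching coloured derivations in each state, modulo two. There are at most $4N(2c+3)^w$ states, and $\varphi(y*z)$ is bilinear as before. We claim that $f(x)$ is the sum of the coordinates with nonterminal $S$ and an empty or complete sequence.

Both quantities vanish unless $x$ has zero or two marks. In those cases, fix a derivation from $S$ with the right shape, words and body lengths, and count its contributing colourings. There are none if a constant of its body disagrees with $x$. Otherwise their number is a product with one factor for each variable. A variable occurring where $x$ shows a constant contributes $0$ or $2$. If there is no such variable, the derivation has tree $x$. Each variable then contributes $3$, except that the variable at the first mark contributes $1$, and a different variable at the second mark contributes $2$. So the product is odd exactly when the derivation is counted by $f(x)$. □

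**Definition 4.** For a set $R$ of sentences, $P(R)$ consists of their subtrees, marked in all ways with at most two marks. A marked tree is *spanned* by $R$ if its row lies in the span $V(R)$ of the rows of $P(R)$. The set $R$ *represents* a sentence $t$ if it spans all of $P(\{t\})$. A subset $E_R\subseteq E$ is a *representative example set* for $E$ if it represents every sentence of $E$.

**Theorem 1 (Representative Sentences Theorem).** *Let $G$ be an lwfg of rank $r$.*

*(a) Every set $E$ of sentences has a representative example set of size at most $r$. Any subset of $E$ that contains a representative example set is itself one.*

*(b) A set that represents all sentences of $G$ spans every marked tree.*

*(c) Let $0<\varepsilon,\delta<1$, and let $R$ consist of $s\ge(2r+8\ln(1/\delta))/\varepsilon$ independent draws from any distribution on sentences. With probability at least $1-\delta$, the sentences not represented by $R$ have total probability at most $\varepsilon$.*

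*Proof.* (a) Start from $R=\emptyset$ and add unrepresented sentences of $E$ one at a time. Each raises $\dim V(R)$, which cannot exceed $r$. Enlarging $R$ never shrinks $V(R)$.

(b) A zero row is spanned. If $f(C[x])=1$, then $C[x]$ is a sentence $t$ with at most two marks, so $x\in P(\{t\})$.

(c) Call a draw good if it raises the dimension, or if the unrepresented probability was already at most $\varepsilon$. Given the past, each draw is good with probability at least $\varepsilon$, and $r$ good draws suffice. The number of good draws therefore dominates a binomial variable of mean $s\varepsilon\ge2r$. By the Chernoff bound it is below $r$ with probability at most $e^{-s\varepsilon/8}\le\delta$. □

**Grammar Induction Problem.** *Given a treebank $T$ for an unknown lwfg, and a designated subset $E_R$ of $T$ that is representative for $E$, find an lwfg that gives every sentence of $E$ its correct linking. If $E$ is the whole language, the new grammar must have no other sentences.*

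## Constraint-Based Grammar

The learner first builds a linear representation of a tree series (Berstel & Reutenauer 1982). This section turns that representation into a grammar.

**Definition 5.** A *linear model* $M$ of dimension $d$ assigns a vector $M(e)\in\mathbb F^d$ to each marked leaf, only finitely many of them nonzero, and has two bilinear maps $\mu_\circ,\mu_\bullet$. We put $M(y*z)=\mu_*(M(y),M(z))$, and let $f_M(x)$ be the first coordinate of $M(x)$. The model *reads* an unmarked tree $t$ as a partition $\pi$ of its blanks if $f_M(t)=1$ and, for distinct $i,j$, we have $f_M(t^{ij})=1$ exactly when $\pi$ links $i$ and $j$.

### Semantic Molecule

A phrase may contain arbitrarily many variables, while a head has fixed length. We keep only variables whose vectors form a basis. This is the principle of representative sets used by Bodlaender *et al.* (2015) for connectivity problems.

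The new grammar $G_M$ has one main nonterminal $Z$. Its attributes are *bits*, which hold $0$ or $1$, and *registers*, which hold a variable or the constant *nil*. For a subtree $x$ of $t=C[x]$, the head of $Z$ will contain:

- the vector $u=M(x)$;
- a linear form $\gamma$ with $\gamma(M(x'))=f_M(C[x'])$ for all marked trees $x'$;
- $d$ *slots*, each consisting of a vector and a register.

An empty slot is $(0,\mathit{nil})$. Any other slot holds $M(x^i)$ and the variable at $i$, for some blank $i$ of $x$. The slot vectors will span all the vectors $M(x^i)$.

### Grammar Rules

Each of the following instructions can be carried out by at most four unary rules, which lead from one nonterminal to the next and copy the remaining attributes:

- compute a new bit from at most two bits;
- guess a new bit;
- test that a bit is $1$;
- if a bit is $1$, copy one register into another;
- if a bit is $1$, unify two registers;
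- add constant attributes, or drop or permute attributes.

For example, conditional unification uses the rules

$$B(\dots,1,X,X)\Rightarrow A(\dots,1,X,X),\qquad B(\dots,0,X,Y)\Rightarrow A(\dots,0,X,Y).$$

In the original notation, the first has the equations $h.a=h_1.a$ and $h.a=h_1.a'$.

A polynomial-time computation on a given number of bits can be converted in polynomial time into a Boolean circuit (Ladner 1975), and hence into a chain of instructions. In particular we can implement the following operation *Select*. Given a list of vector–register pairs, it keeps those whose vector is outside the span of the earlier vectors, and pads the result to $d$ slots with empty ones.

The grammar $G_M$ has no ontology. It consists of three kinds of chains, each with its own intermediate nonterminals.

**Leaf chains.** Let $e$ be a leaf with a nonzero vector under some marking. Its entry puts distinct variables $X_i$ in the blanks and lists them in the head. The chain guesses $\gamma$, and unifies $X_i$ with $X_j$ whenever $\gamma(M(e^{ij}))=1$. It sets $u=M(e)$, applies Select to the pairs $(M(e^i),X_i)$, and ends in $Z$.

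**Node chains.** For each tag $*$, a binary rule with that tag collects the heads of two $Z$ phrases. Let these contain $u_1,\gamma_1$ and $u_2,\gamma_2$. The chain performs the following steps and ends in $Z$.

1. Guess $\gamma$, and test that $\gamma_1=\gamma(\mu_*(\cdot,u_2))$ and $\gamma_2=\gamma(\mu_*(u_1,\cdot))$.
2. For each left slot $(v,X)$ and right slot $(v',X')$, unify $X$ with $X'$ if $\gamma(\mu_*(v,v'))=1$.
3. Set $u=\mu_*(u_1,u_2)$.
4. Apply Select to all the pairs $(\mu_*(v,u_2),X)$ and $(\mu_*(u_1,v'),X')$.

**Root chain.** Starting from $Z$, test that $\gamma$ is the first-coordinate form and that $\gamma(u)=1$. End in $S$.

**Lemma 2.** *For a model with $f_M\ne0$, the grammar $G_M$ is an lwfg and can be built in polynomial time. A tree $t$ has exactly one derivation from $S$ in $G_M$ if $f_M(t)=1$, and none otherwise. If $M$ reads $t$ as $\pi$, that derivation has linking $\pi$.*

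*Proof.* The time bound follows from the construction. Order the nonterminals as leaf chains, $Z$, node chains, root chain, following the instructions within each chain. Since $f_M\neq0$, there is a leaf chain. So every nonterminal has an entry or a rule over earlier ones. Give each nonterminal its own category.

If a leaf of $t$ has no entry, then $f_M(t)=0$ and there is no derivation. Otherwise the only choices in a derivation of $t$ are the forms $\gamma$. By induction upward, $u$ and the slots are as described above, because linear maps carry spanning sets to spanning sets of their images. The root test and step 1 force, from the top down, exactly one form at each node, and it has the stated property. Empty slots never trigger a unification. Thus unifications never fail and never bind a body variable to a constant. The only remaining condition is $f_M(t)=1$.

Suppose $M$ reads $t$ as $\pi$. Each unification joins blanks $i,j$ with $f_M(t^{ij})=1$, so it stays within a block of $\pi$.

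Conversely, we show by induction that any two blanks of a subtree $x$ that lie in one block have been unified once $x$ is derived. The leaf chains do this directly. Let $t=C[y*z]$, and let $i$ in $y$ and $j$ in $z$ lie in one block. The linear form

$$v\mapsto\gamma\big(\mu_*(v,M(z^j))\big)$$

has value $1$ at $M(y^i)$. It therefore has value $1$ at some slot vector $M(y^{i'})$. This says that $f_M(t^{i'j})=1$, so $i'$ is in the same block. Symmetrically, some slot of $z$ belongs to a blank $j'$ of that block. Step 2 unifies the variables at $i'$ and $j'$. By induction these are the variables at $i$ and $j$. □

Parsing with $G_M$ does not require a search over its guesses. For each substring, a chart can keep at most $d$ trees whose vectors span those of all trees over that substring. By bilinearity this takes polynomial time. The string is generated exactly when a tree kept for the whole string has $f_M=1$.

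## Induction Algorithm

As in Angluin (1981), the representative examples supply phrases, and the algorithm looks for contexts that distinguish them. Here the test is linear independence, and the values come from the treebank.

Put $f_T(t)=1$ if $t$ is in $T$, and $f_T(t^{ij})=1$ if moreover its annotation links $i$ and $j$. All other values of $f_T$ are zero. Loops and choices follow a fixed order.

**Algorithm 1: Linear_Grammar_Induction($E_R,T$)**

```
P ← P(E_R);  C_1 ← □;  d ← 1;  j ← 1
while j ≤ d do
    foreach z ∈ P, tag *, and C ∈ { C_j[□ * z], C_j[z * □] } do
        if the column (f_T(C[x])), x ∈ P, is outside the span
           of the columns of C_1, ..., C_d then
            d ← d + 1;  C_d ← C
    j ← j + 1
let ρ(x) denote (f_T(C_1[x]), ..., f_T(C_d[x]))
choose x_1, ..., x_d ∈ P such that the ρ(x_i) form a basis
M(e) ← ρ(e) for each marked leaf e
μ_*(ρ(x_i), ρ(x_k)) ← ρ(x_i * x_k) for all i, k and both tags
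return G_M
```

We require $E_R$ to be a nonempty subset of $T$. The first column is then nonzero, so the selected columns are independent. Hence the basis exists and $d\le|P|$. Only leaves occurring in $T$, with at most two marks, can have $\rho(e)\ne0$. Each new context adds one member of $P$ to an earlier context. The running time is therefore polynomial in the size of $T$.

**Lemma 3.** *Let $g$ be $f$ or $f_T$, with $g(t)=1$ on the nonempty set $E_R$. Run Algorithm 1 with the values of $g$, and define rows and spanning with respect to $g$. Then $f_M(x)=g(x)$ for every marked tree $x$ whose proper subtrees are all spanned by $E_R$.*

*Proof.* Call a context $C$ *settled* if there is a linear form $L$ with $g(C[x])=L(\rho(x))$ for all spanned $x$. Both sides are linear in the row of $x$, so it suffices to check this on $P$. On termination, therefore, $C_j[\square*z]$ and $C_j[z*\square]$ are settled for all $j\le d$ and $z\in P$.

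If $z$ is spanned, write its row as the sum of the rows of trees $z_s\in P$. Then $g(C_j[x*z])=\sum_s g(C_j[x*z_s])$ for every $x$, and likewise on the other side. So these contexts are settled for every spanned $z$.

Now let $y,z$ be spanned, with $\rho(y)=\sum_i a_i\rho(x_i)$ and $\rho(z)=\sum_k b_k\rho(x_k)$. Using first the contexts $C_j[\square*z]$ and then the contexts $C_j[x_i*\square]$, we get

$$\rho(y*z)=\sum_i a_i\,\rho(x_i*z)=\sum_{i,k}a_ib_k\,\rho(x_i*x_k)=\mu_*(\rho(y),\rho(z)).$$

By induction, $M(x)=\rho(x)$ whenever the proper subtrees of $x$ are spanned. Since $C_1=\square$, the first coordinate is $g(x)$. □

**Theorem 2 (The Exact lwfg Induction Theorem).** *Let $G$ be an lwfg of rank $r$ and vocabulary $\Lambda$. Let $E_R$ be a nonempty finite set of unambiguous sentences, with $m$ words in total and at most $\ell$ words each. There is a set $T_0\supseteq E_R$ of at most*

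$$r\,(8m^2+|\Lambda|)$$

*sentences, each of at most $(r+1)\ell$ words, with the following property. Suppose the sentences of $T_0$ are unambiguous, and let $T$ be any treebank for $G$ that contains them. Then Algorithm 1 returns, in time polynomial in the size of $T$, an lwfg $G'$ such that:*

*(a) every unambiguous sentence of $G$ represented by $E_R$ has exactly one derivation in $G'$, with the same linking as in $G$;*

*(b) if $G$ is unambiguous and $E_R$ represents all its sentences, then $G'$ and $G$ have exactly the same sentences and linkings. In particular, they generate the same pairs of strings and logical forms.*

*Proof.* Consider the run of Algorithm 1 with $f$ in place of $f_T$. Its columns are independent, so $d\le r$. It evaluates $f$ only at trees $C_j[y*z]$ with $y,z\in P$, and at trees $C_j[e]$ with $e$ a marked leaf. Remove the marks from these trees, and let $T_0$ consist of those that are sentences. Since $C_1=\square$, it contains $E_R$.

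The set $E_R$ has at most $2m$ unmarked subtrees, and sentences use only leaves in $\Lambda$. This gives the bound on $|T_0|$. The context $C_j$ has at most $(j-1)\ell$ words, which gives the bound on lengths.

At each evaluated tree, $f_T$ and $f$ agree. If the underlying tree is not a sentence, both vanish. Otherwise it belongs to $T_0$, it has one derivation, and $T$ records the linking of that derivation. So the actual run builds the same model $M$.

For (a), let $t$ be unambiguous and represented by $E_R$. All subtrees of $t$ and of each $t^{ij}$ are spanned. By Lemma 3, $M$ reads $t$ as its linking in $G$, and Lemma 2 gives the claim.

For (b), Theorem 1(b) and Lemma 3 give $f_M=f$ everywhere. A tree that is not a sentence of $G$ thus has $f_M=0$, and by Lemma 2 it is not a sentence of $G'$. Part (a) handles the remaining trees. □

By Theorem 1(a), we can take $|E_R|\le r$ for any unambiguous sublanguage. For a uniform grammar, Lemma 1 then makes both $T_0$ and $G'$ polynomial in $|G|$ and $\ell$. The dependence on $\ell$ is needed, since even the shortest sentence of a grammar can be exponentially long.

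For unambiguous $G$, Theorem 1(c) allows $E_R$ to be drawn at random. Provided $T$ contains the resulting $T_0$, with probability at least $1-\delta$ the output gives the correct linking to all but an $\varepsilon$ fraction of the sentence distribution.

**Remark.** If only strings matter, as in the conclusion of the original theorem, no semantic annotation is needed. Sum $f$ over all ways of attaching atoms to the words of a chunked string. The resulting function counts the derivations of that string modulo two. Its matrix is obtained by summing rows and columns of the old one, so its rank is at most $r$. Theorems 1 and 2 hold for it with the same proofs, where unambiguous now means one derivation per chunked string.

If overgeneration is acceptable, the representative examples need not be designated.

**Corollary 1.** *There is a polynomial-time learner that receives only a nonempty treebank $T$, and returns an lwfg giving each sentence of $T$ exactly its annotated linking. For every unambiguous lwfg $G$ with a nonempty language, there is a finite set $T^*$ such that, on every treebank for $G$ containing $T^*$, the output gives every sentence of $G$ exactly its correct linking.*

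*Proof.* We use the least-counterexample device of Goldman and Mathias (1996). Order trees by their number of words and then lexicographically. Start with $R$ containing the least sentence of $T$, and build $M$ by Algorithm 1. While $M$ fails to read some sentence of $T$ as annotated, add the least such sentence to $R$ and rebuild $M$. By Lemma 3 for $f_T$, members of $R$ are read correctly. There are thus at most $|T|$ rounds, and Lemma 2 gives the first claim.

Now run this procedure with $f$ and the set of all sentences of $G$. By Lemma 3, each chosen sentence is not represented by the previous $R$. The run therefore stops after at most $r$ rounds, with every sentence read correctly. Let $T^*$ be the union of the sets $T_0$ of these rounds. It contains every chosen sentence. By induction on the rounds, any treebank for $G$ containing $T^*$ leads to the same choices and the same models. □

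Exactness is impossible in this last setting. Unambiguous lwfgs generate all finite string languages without the empty string, as well as infinite ones, and such a class cannot be identified from positive data alone (Gold 1967).

## Lower Bounds

The first bound explains why one annotated example per rule cannot suffice when heads are hidden.

**Proposition 1.** *For all $q,w\ge1$ there is a family of uniform unambiguous lwfgs of width $w$, with $q^3+qw$ rules and $O(qw)$ nonterminals and entries, that has the following property. Any learner whose input is a treebank with a designated subset needs more than $q^3w/8$ sentences to learn the linkings of some member.*

*Proof.* Let $i,j,k\le q$ and $s\le w$. Entries for $B_j(X_1,\dots,X_w)$ and $B'_k(Y_1,\dots,Y_w)$ give words $b_j,b'_k$, whose bodies contain each head variable once. An entry for $D_{is}(X)$ gives a word $a_{is}$ with one blank. The rules are

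$$A_i(U_1,\dots,U_w)\Rightarrow B_j(X_1,\dots,X_w)\,B'_k(Y_1,\dots,Y_w),$$

$$S\Rightarrow D_{is}(X_s)\,A_i(X_1,\dots,X_w).$$

Here $U_s$ is either $X_s$ or $Y_s$, chosen independently for each $(i,j,k,s)$.

All members have the same $Q=q^3w$ sentences $a_{is}\bullet(b_j\bullet b'_k)$. The linking of each sentence reveals one choice, so the $2^Q$ members need different inputs. A sentence in the input has one of two linkings, and is either designated or not. By the entropy bound for binomial sums, the number of inputs with at most $Q/8$ sentences is at most

$$4^{Q/8}\sum_{p\le Q/8}\binom Qp\le 2^{0.25Q}\,2^{0.55Q}<2^Q.\qquad\square$$

For $w=1$, this family has $r$ and $|\Lambda|$ in $O(q)$. Its sentences have three words, so we can take $m\le3r$. Theorem 2 then uses $O(q^3)$ sentences, which is optimal for the family up to a constant factor.

The second bound shows that the exponential in Lemma 1(b) is needed.

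**Proposition 2.** *For every $k\ge1$ there is an unambiguous lwfg of size $O(k^2)$ and width $k+2$, with no ontology and no constants in its heads, whose rank is at least $2^k$.*

*Proof.* An entry for $A(X,Y,X,\dots,X)$ gives a word with two blanks, holding $X$ and $Y$. Preterminals $B_0,\dots,B_k$ give distinct words without blanks. Writing $X^i$ for $i$ repetitions, take the rules

$$A(X,Y,X^{i-1},Y,U_{i+1},\dots,U_k)\Rightarrow A(X,Y,Y^{i-1},X,U_{i+1},\dots,U_k)\,B_i\quad(1\le i\le k),$$

$$S\Rightarrow A(X,Y,Y^k)\,B_0.$$

Unification never fails, and the words determine the derivation. While $X\ne Y$, the last $k$ attributes spell a binary number, lowest digit first, with $X$ as zero and $Y$ as one. Rule $i$ increments the number if its lowest zero is in place $i$, and otherwise unifies $X$ with $Y$. The final rule keeps them apart only if the number is $2^k-1$. So exactly one sentence leaves the two blanks unlinked, and it has $2^k+1$ words.

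Mark both blanks of this sentence. Write it as $C_a[x_a]$, where $x_a$ is the subtree after $a$ increments, $0\le a<2^k$. For $a\ne b$, the tree $C_b[x_a]$ is a marked sentence of a different length. Hence $f(C_b[x_a])=1$ exactly when $a\ne b$. This matrix is $J+I$, where $J$ is the all-ones matrix. Its order is even, so $(J+I)^2=I$ over $\mathbb F$, and its rank is $2^k$. □

The obstacle is not peculiar to our algorithm. Identifying $X$ and $Y$ in the entry changes the linking of that one sentence only. Any learner with the convergence property of Corollary 1 must include it in $T^*$ for one of the two grammars, since otherwise the union of their sets $T^*$ would be a treebank for both.

## Conclusion and Future Work

We have shown that the strings and logical forms of an unambiguous lwfg can be recovered exactly from representative sentences and a suitable positive treebank of chunked, word-aligned logical forms (Theorem 2). The learner constructs its own nonterminals, heads and composition constraints. For uniform grammars, the required data are polynomial in the grammar size and in the length of the representative sentences, and the running time is polynomial in the data. It remains open whether the learned heads can be made small and linguistically readable, and how much of the chunking and word alignment can be omitted.
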